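\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\sleq}{\sqsubseteq}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\sign}{sign}

\title{Restricted Information Orders with Continuous Features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Restricted information orders are partial orders on probability distributions that generalise the Bayesian order. Van de Wetering stated that those defined by a feature vector are joins or meets of members of a finite-dimensional family. We show that this fails without further assumptions, and we prove a classification that has the family as its linear case. It covers the closed restricted orders on $n$ outcomes that are described, on the distributions of each support size $r$, by the least possible number $r-1$ of continuous features. These correspond bijectively to arrays of $\binom{n-1}{2}$ continuous, nondecreasing, unbounded functions that vanish exactly at zero. On the distributions of full support we also classify the orders given by any finite number of real-analytic or rational features. With no assumption on features, we show that the restricted orders obeying an extrapolation law form a complete lattice and never contradict each other.
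\end{abstract}

\section{Introduction}
In distributional semantics a word is represented by a probability distribution or a density matrix, and entailment between words becomes a relation between such objects \cite{balkir,bankova}. A natural candidate for this relation is a partial order in which the more informative distribution is the larger one. The basic example is the Bayesian order of Coecke and Martin \cite{CM}.

In \cite{vdW} van de Wetering isolated the main properties of this example under the name \emph{restricted information order}. The main theorem of that paper concerns restricted orders of the form $x\sleq y\iff F(x)\le F(y)$, where $F$ is a vector of real features. It states that they are joins or meets of certain orders $\sleq_A$, whose features are ratios of linear forms. It adds that they share a measurement $\mu_-$, are directed complete and form a complete lattice. The classification is treated at greater length in the thesis \cite[Section 2.5]{thesis}, by way of polynomial and affine functions, and restricted orders appear again in \cite{evidence}. We know of no later extension.

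In this paper we derive the shape of the features from the axioms. Our main result classifies the closed restricted orders that have, for each support size, a continuous feature map with the least possible number of components. The $\binom{n-1}{2}$ real parameters of $\sleq_A$ turn into $\binom{n-1}{2}$ free monotone functions, and the $\sleq_A$ are exactly the members with rational features. On the distributions of full support we can drop closedness. There we classify the orders with $n-1$ continuous features, and those with any finite number of real-analytic or rational features.

Some assumption is needed, because the theorem of \cite{vdW} is false when read for arbitrary $F$. For every $n\ge3$ we give a closed restricted order with $n$ features that contradicts the Bayesian order. We then show that an extrapolation law, which does not mention features, restores the lattice structure and the strict monotonicity of $\mu_-$.

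The features we arrive at have hyperplanes as level sets. Such functions are known in decision theory as the betweenness utilities of Dekel and Chew \cite{dekel,chew89}, and ratios of linear forms are Chew's weighted utilities \cite{chew83}. In that setting any two points are comparable, and flatness of the level sets is essentially the axiom. Here the axioms only constrain pairs on which all features agree, so flatness has to be proved.

\section{Background}
Let $\Delta^n$ be the set of probability distributions on $n\ge2$ outcomes, and let $\Lambda^n$ be the sector $x_1\ge\dots\ge x_n$. Put $\bot=(1/n,\dots,1/n)$ and $\top=(1,0,\dots,0)$. Inequalities between vectors are meant coordinatewise.

\begin{definition}\label{def:rio}
A \emph{restricted information order} is a partial order $\sleq$ on $\Lambda^n$ such that:
\begin{enumerate}
\item $\bot\sleq x\sleq\top$ for all $x$.
\item (Mixing) If $x\sleq y$ and $0\le t\le1$, then $x\sleq(1-t)x+ty\sleq y$.
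\item (Degeneracy) If $x\sleq y$ and $y_i=y_j\ne0$, then $x_i=x_j\ne0$.
\end{enumerate}
\end{definition}

Applying mixing twice shows that the segment between comparable points is a chain. An order is \emph{closed} if its graph is closed. A closed order on a compact metric space is directed complete \cite[Theorem 1.3.6]{thesis}. Two orders \emph{contradict} each other if they rank some pair of distinct points in opposite ways.

As in \cite{vdW}, it is enough to work on $\Lambda^n$. A permutation invariant order on $\Delta^n$ with mixing and degeneracy only compares points that a single permutation sorts, since otherwise the segment between them would create a new tie. Conversely, an order as in Definition~\ref{def:rio} under which supports never grow extends to $\Delta^n$ by sorting. To check transitivity for $x\sleq y\sleq z$, list the support of $y$ so as to sort $y$ and $z$, and list the other indices so as to sort $x$. By degeneracy this sorts all three. Supports never grow in any of the orders we construct.

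\begin{definition}
A \emph{feature map} for $\sleq$ on $S\subseteq\Lambda^n$ is a map $F:S\to\R^k$ with $x\sleq y\iff F(x)\le F(y)$ for $x,y\in S$. Its components are the \emph{features}. A feature has a \emph{plateau} if it is constant on a nonempty open subset of $S$.
\end{definition}

We also use features with values in $[0,\infty]$, which become real after composition with $t/(1+t)$. A fraction with denominator zero is read as $\infty$. If every set $\{F_j\ge t\}$ with $t$ finite is cut out by a closed half-space, then $F_j$ is monotone along every segment. An order all of whose features have this property satisfies mixing.

Define the \emph{gaps} $d_i(x)=x_i-x_{i+1}$, where $x_{n+1}=0$, and let $r(x)$ be the size of the support of $x$. The \emph{stratum} $S_r=\{x:r(x)=r\}$ has the chart
\[
u_i=d_i(x)/x_r\qquad(1\le i<r),
\]
which maps it onto $[0,\infty)^{r-1}$ and sends segments to segments. In this chart, degeneracy says that $u\sleq w$ and $w_i=0$ imply $u_i=0$. Feature maps are injective, so by invariance of domain a continuous feature map on $S_r$ has at least $r-1$ components.

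We write $m=n-1$ and identify $S_n$ with $X=[0,\infty)^m$, so that $\bot=0$. The points of $X^\circ=(0,\infty)^m$ are called \emph{generic}, and the sets $W_i=\{u\in X:u_i=0\}$ are the \emph{walls}. For $v\in X\setminus\{0\}$ let $[v]$ be the point of the face $\Lambda^m=\{x_n=0\}$ whose gaps are proportional to $(v,0)$. The ray $u+tv$, $t\ge0$, is the segment from $u$ to $[v]$ without its endpoint. Since $\top=[e_1]$, we always have $u\sleq u+te_1$.

Substitute $x_j=d_j+\dots+d_n$ and $1=\sum_j jd_j$ in the inequalities of \cite{vdW}. The multiple of $d_1$ in the first denominator cancels, and the orders $\sleq_A$ become those with features
\begin{equation}\label{eq:A}
\frac{d_i}{\sum_{j>i}b_{ij}d_j}\qquad(1\le i\le m),
\end{equation}
where the $b_{ij}$ are arbitrary positive numbers. The Bayesian order has all $b_{ij}=1$, so its features are $d_i/x_{i+1}$. In our notation the function $\mu_-$ of \cite{vdW} is
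\[
\mu_-(x)=2r(x)-3+x_{r(x)}.
\]
It is \emph{strictly monotone} for $\sleq$ if $x\sleq y$ and $x\ne y$ imply $\mu_-(x)>\mu_-(y)$. Two orders with this property cannot contradict each other.

\section{Non-Uniqueness of Restricted Orders}
\subsection{Reversing a Bayesian comparison}
We first show that the existence of a feature map does not fix the direction in which information increases.

\begin{proposition}\label{prop:counter}
For every $n\ge3$ there is a closed restricted information order with $n$ features, all continuous on $X$, that contradicts the Bayesian order and for which $\mu_-$ is not monotone.
\end{proposition}
\begin{proof}
Let $\psi(t)=\min(t,1)+\max(t-2,0)$ on $[0,\infty]$, and take the features
\[
E_0=\frac{d_1+d_2}{2d_2+x_3},\quad E_1=\frac{d_1}{2d_2+x_3},\quad E_2=\psi\Big(\frac{d_2}{x_3}\Big),\quad E_i=\frac{d_i}{x_{i+1}}\quad(3\le i\le m).
\]
They all vanish at $\bot$ and are infinite at $\top$, which is the only point with $E_1=\infty$. Elsewhere $E_0-E_1$ determines $d_2/x_3$, and then $E_1$ determines $d_1/x_2$. So $E$ determines the Bayesian features and is injective. The sets $\{E_i\ge t\}$ are cut out by closed half-spaces, which gives mixing and upper semicontinuity. For $i\ge1$ we have $E_i(x)=0$ exactly when $x_i=x_{i+1}\ne0$, which gives degeneracy.

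Let $(x,y)$ be a limit of pairs in the order. For $i\le r(x)$ the feature $E_i$ is continuous at $x$, so $E_i(x)\le E_i(y)$. If $r(x)<n$, the case $i=r(x)$ gives $r(y)\le r(x)$, and the remaining features are infinite at $y$. Hence the order is closed.

Finally take
\[
x=\frac{(4,2,1,\dots,1)}{n+4},\qquad y=\frac{(6,3,1,\dots,1)}{n+7}.
\]
Their Bayesian features are $(1,1,0,\dots)$ and $(1,2,0,\dots)$, so $x$ is below $y$ in the Bayesian order. But $E(y)=(1,\frac35,1,0,\dots)$ and $E(x)=(1,\frac23,1,0,\dots)$, so $y\sleq x$, although $\mu_-(y)<\mu_-(x)$.
\end{proof}

The extension of this order to $\Delta^n$ also has a finite feature map. Apply $E$ to the sorted distribution, and add for each $i\ne j$ the indicator of ``$x_i>x_j$ or $x_j=0$''. These indicators are monotone by degeneracy and because supports do not grow, and they force comparable points into a common sector.

\subsection{Extrapolation restores uniqueness}
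In this example the comparison $y\sleq x$ cannot be continued along the line beyond $x$. Excluding this behaviour is enough to exclude contradictions.

\begin{definition}
A restricted information order \emph{extrapolates} if, in the chart of each stratum, $u\sleq w$ implies $u\sleq u+t(w-u)$ for every $t\ge1$ for which this point lies in the stratum.
\end{definition}

Put $x\sleq_{\max}y$ if one of the following holds:
\begin{enumerate}
\item $r(x)=r(y)$, and $x\le y$ in the chart of this stratum.
\item $r(y)<r(x)$, and $d_i(x)=0$ for every $i<r(y)$ with $d_i(y)=0$.
\end{enumerate}
A maximum restricted order is already discussed in \cite{vdW} and \cite[Section 2.5.6]{thesis}. The next result identifies a class of orders, defined without features, that has such a maximum.

\begin{theorem}\label{thm:lattice}
The restricted information orders that extrapolate form a complete lattice under inclusion, with greatest element $\sleq_{\max}$. The function $\mu_-$ is strictly monotone for all of them. The lattice contains every restricted information order that has a real-analytic feature map on each stratum.
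\end{theorem}
Here and below, real-analytic means real-analytic on a neighbourhood of the closed orthant in the chart.
\begin{proof}
Both cases in the definition of $\sleq_{\max}$ imply $r(y)\le r(x)$ and the condition on gaps in the second case. This gives transitivity and degeneracy. Antisymmetry, the bounds $\bot$ and $\top$, extrapolation, and mixing within a stratum are immediate. In the second case the points $w\ne y$ of $[x,y]$ form a ray with nonnegative direction in the chart of $S_{r(x)}$, and each pair $(w,y)$ again falls under the second case. So $\sleq_{\max}$ belongs to the class.

Let $\sleq$ be any member, and let $u\sleq w$ lie in one stratum. If $w-u$ had a negative entry, the ray from $u$ through $w$ would end at a point $z$ with $z_i=0<u_i$ for some $i$. Since $u\sleq z$, this contradicts degeneracy. Hence $u\le w$. If $x\sleq y$ and $r(y)>r(x)$, the midpoint of $[x,y]$ is below $y$ but has larger chart coordinates, which we have just excluded. If $r(y)<r(x)$, degeneracy gives $x\sleq_{\max}y$. So $\sleq_{\max}$ is the greatest member. The class is closed under nonempty intersections, and is therefore a complete lattice.

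The function $\mu_-$ decreases strictly when the support shrinks. It also does so along $\sleq_{\max}$ within $S_r$, because $1/x_r=r+\sum_{i<r}iu_i$.

Finally let $F$ be an analytic feature map on a stratum, and let $u\sleq w$ with $u\ne w$. The points above $u$ on the ray through $w$ form a closed initial segment. Suppose it ends at a point $z$ before the ray leaves the stratum. Then some $F_j$ takes values below $F_j(u)$ on the ray arbitrarily close to $z$, so $F_j(z)=F_j(u)$. By mixing $F_j$ is constant on $[u,z]$, hence on the whole ray, a contradiction.
\end{proof}

In particular all meets and joins of the $\sleq_A$ are contained in $\sleq_{\max}$, so the order of Proposition~\ref{prop:counter} is not one of them.

We do not claim that $\mu_-$ is Scott continuous. It jumps when a coordinate reaches zero, so this fails even for the Bayesian order. The closed members of the lattice are directed complete, but the others need not be. For $n=3$ the chain $u=(1,t)$, $t\ge0$, has as its $\sleq_{\max}$-upper bounds the points with $y_1>y_2$ and $y_3=0$, and none of these is least.

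\section{Classifying Restricted Information Orders}
Let $\Phi$ be the set of continuous, nondecreasing, unbounded functions $[0,\infty)\to[0,\infty)$ that vanish exactly at $0$. Given an array $\phi=(\phi_{ij})_{1\le i<j\le m}$ in $\Phi$, put
\[
c_{in}(t)=t,\qquad c_{ij}=\phi_{ij}\circ c_{i,j+1}\quad(i<j\le m).
\]
Let $\sleq_\phi$ be the relation on $\Lambda^n$ defined by the features
\begin{equation}\label{eq:G}
G_i(x)=\sup\Big\{t\ge0:\ d_i(x)\ge\sum_{j=i+1}^n c_{ij}(t)\,d_j(x)\Big\}\qquad(1\le i\le m).
\end{equation}

\begin{theorem}[Classification with the least number of features]\label{thm:main}
The map $\phi\mapsto{\sleq_\phi}$ is a bijection from $\Phi^{\binom{n-1}{2}}$ onto the set of closed restricted information orders on $\Lambda^n$ that have, on each stratum $S_r$, a continuous feature map with $r-1$ components. These orders extrapolate, are directed complete, and have $\mu_-$ as a strictly monotone function. Moreover the following are equivalent: $\sleq_\phi$ is one of the $\sleq_A$; all $\phi_{ij}$ are linear; $\sleq_\phi$ has a feature map on $X$ consisting of $n-1$ rational functions without poles on $X$.
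\end{theorem}

New orders already appear for $n=3$. Take $\phi_{12}(t)=t^2$. At a generic point with $G_1=t$, the upper set is that of the linear order with slope $t$. These upper sets shrink strictly as the slope grows, and $t$ takes every positive value. So this order neither contains nor is contained in any $\sleq_A$, and it is not a meet or join of them.

On the distributions of full support we can allow more features, and closedness is not needed.

\begin{definition}
A \emph{flat feature} is a continuous function $f:X\to[0,\infty)$, positive on $X^\circ$, with the following property. For each positive value $t$ of $f$ there is a vector $\xi(t)\in\R^m$ with $\xi_1(t)\ge0$ and
\begin{equation}\label{eq:flat}
\sign\big(f(w)-t\big)=\sign\big(\xi(t)\cdot w-1\big)\qquad(w\in X).
\end{equation}
A family of flat features \emph{covers the walls} if for each $i$ some member vanishes on $W_i$.
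\end{definition}

\begin{theorem}[Classification on full support]\label{thm:X}
Let $n\ge3$, and let $\sleq$ be a restricted information order with a continuous feature map $F:X\to\R^k$.
\begin{enumerate}
\item[(a)] Suppose that no feature has a plateau. For each generic $u$ there is a polyhedral cone $C(u)\subseteq X$, with nonempty interior and at most $k$ facets, such that the upper and lower sets of $u$ in $X$ are $u+C(u)$ and $(u-C(u))\cap X$.
\item[(b)] Suppose that $k=m$. There is a unique array of continuous nondecreasing functions $c_{il}:[0,\infty)\to[0,\infty)$, for $i\ne l$ in $\{1,\dots,m\}$, with $c_{il}(0)=0$ and $c_{i1}\equiv0$, such that $\sleq$ has on $X$ the features $F^c_i$ defined by
\begin{equation}\label{eq:c}
F^c_i(u)=t\iff u_i=t+\sum_{l\ne i}c_{il}(t)\,u_l.
\end{equation}
\item[(c)] Suppose that $F$ is real-analytic. Then some of the functions $F_j-F_j(0)$ form a family of flat features that covers the walls and is itself a feature map for $\sleq$ on $X$.
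\item[(d)] Suppose that $F$ is rational without poles on $X$. Then each feature in (c) can be replaced by one of the form $\alpha\cdot u/(1+\beta\cdot u)$, with $\alpha,\beta\ge0$, $\alpha\ne0$ and $\beta_1=0$.
\end{enumerate}
Conversely, the functions described in (b) and (d) are flat, and every finite family of flat features that covers the walls defines the restriction to $X$ of a restricted information order.
\end{theorem}

By (a), orders with continuous features and no plateaus never contradict each other on generic points. The plateau of $E_2$ in Proposition~\ref{prop:counter} is therefore unavoidable. The orders in (b) are contained in the coordinatewise order on $X$, as Lemma~\ref{lem:converse} will show. So $n$ is the least number of continuous features with which the Bayesian order can be contradicted on $X$.

\section{Proofs of the Classifications}
We prove Theorem~\ref{thm:X} first. Until the end of Section~\ref{sec:analytic} we assume its hypotheses, normalise $F(0)=0$, and assume that no feature has a plateau. In (b) this holds because $F$ is an open map on $X^\circ$, by invariance of domain. In (c) and (d) it holds once constant features are discarded.

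\subsection{Upper sets are polyhedral cones}
Write $u\prec w$ if $F_j(u)<F_j(w)$ for all $j$. This relation is open, and it plays the part of the chronological relation in Lorentzian causality theory.

\begin{lemma}\label{lem:strict}
(i) If $a\prec b$ are generic, every feature increases strictly along $[a,b]$. (ii) If $u$ is generic and $0\le t<1$, then $tu\prec u$.
\end{lemma}
\begin{proof}
(i) Otherwise some $F_j$ is constant on a subsegment $[p,q]$ of the open segment, with $p\sleq q$ and $p\ne q$. Let $z$ be any point near the midpoint of $[p,q]$. The line through $p$ and $z$ contains points $a'$ near $a$ and $b'$ near $b$, with $a',p,z,b'$ in this order. Since $a'\prec b'$, mixing gives $p\sleq z$. In the same way $z\sleq q$. So $F_j$ has a plateau.

(ii) The zero sets of the features are nowhere dense. Hence there are a bounded nonempty open set $V\subseteq X^\circ$ and a neighbourhood $N$ of $0$ in $X$ with $q\prec w$ for all $q\in N$ and $w\in V$. Suppose that $F_j(u)=0$. Then $F_j(p)=0$ for a small positive multiple $p$ of $u$ in the interior of $N$. Fix a small $\epsilon>0$. For $w\in V$ the point $q=p-\epsilon(w-p)$ lies in $N$, and $p\in[q,w]$. So $q\sleq p$ and $F_j(q)=0$. These points $q$ fill an open set, which is impossible. Thus $0\prec u$. It follows that $\delta u\prec u$ for all small $\delta>0$, and (i) applies.
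\end{proof}

\begin{lemma}\label{lem:line}
Let $a\sleq b$ be distinct points of $X$, at least one of them generic. Then every feature is nondecreasing along the whole intersection of $X$ with the line from $a$ to $b$.
\end{lemma}
\begin{proof}
By mixing we may assume that both points are generic. Suppose first that $a\prec b$, and move a point $b'$ along the line beyond $b$. At a first position where $a\prec b'$ fails we would have $a\sleq b'$ by continuity, so $b\sleq b'$ by mixing, and hence $a\prec b'$ after all. So $a\prec b'$ for every such $b'$ in $X$. The same argument moves $a$ backwards, and mixing gives the claim. In general $ta\prec a\sleq b$ for $0<t<1$. Apply the first case to $ta$ and $b$, let $t\to1$, and use continuity.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:X}(a)]
Let $C(u)=\{v:u+v\in X,\ u\sleq u+v\}$. If $v\in C(u)$ had a negative entry, Lemma~\ref{lem:line} would give a point of a wall above $u$. So $C(u)\subseteq X$. By the same lemma $C(u)$ is a closed cone that describes the upper and lower sets as stated.

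Let $v,v'\in C(u)$ and $a=u-\epsilon v$ for small $\epsilon>0$. Then $a\sleq u+\epsilon v'$, so $a\sleq a+v+v'$. Letting $\epsilon\to0$ shows that $C(u)$ is convex.

The interior of $C(u)$ consists of the $v\in C(u)$ with $u\prec u+v$. One inclusion holds because $\prec$ is open. For the other, an interior $v$ satisfies $u\sleq t(u+v)\prec u+v$ for $t<1$ near $1$. In particular $u$ is an interior point.

Let $K_j$ be the set of $v\in C(u)$ for which $F_j$ is constant on $(u+\R v)\cap X^\circ$. The $K_j$ cover the boundary of $C(u)$. Indeed, if $v\in C(u)$ lies in none of them, then $u$ and $u+v$ lie between generic points $a\prec b$ of this line, and $u\prec u+v$ by Lemma~\ref{lem:strict}.

If $v,v'\in K_j$, then $v+v'$ is a boundary point. Otherwise $a\prec a+v+v'$ for $a=u-\epsilon v$ and small $\epsilon$. Lemma~\ref{lem:strict} then gives $F_j(u-\epsilon v)<F_j(u+\epsilon v')$, although both sides equal $F_j(u)$.

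Now suppose that $C(u)$ has a unique supporting hyperplane $H$ at $v\in K_j$. For $v'\in K_j$, a supporting hyperplane at $v+v'$ contains both $v$ and $v'$, so it equals $H$. Thus $K_j\subseteq H$, and each $j$ accounts for at most one such hyperplane. A closed convex set with nonempty interior is the intersection of its supporting half-spaces at the points where the supporting hyperplane is unique \cite[Theorem 18.8]{rock}. So $C(u)$ is polyhedral with at most $k$ facets.
\end{proof}

\subsection{The least number of features}
\begin{lemma}\label{lem:flat}
Let $f$ be one of the features. Suppose that each point of a dense subset of $X^\circ$ lies on an affine hyperplane $H$ such that $f$ is constant on $H\cap X^\circ$. Then $f(X^\circ)=(0,T)$ for some $T\le\infty$, and for each $t\in(0,T)$ there is a vector $\xi(t)$ with $\xi_1(t)\ge0$ such that \eqref{eq:flat} holds for generic $w$. For all $w\in X$,
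\begin{equation}\label{eq:weak}
\xi(t)\cdot w\ge1\implies f(w)\ge t,\qquad \xi(t)\cdot w\le1\implies f(w)\le t.
\end{equation}
\end{lemma}
\begin{proof}
Taking limits of hyperplanes, we find such a hyperplane $H(u)$ through every generic $u$. By Lemma~\ref{lem:strict}, $f$ increases strictly along generic rays from $0$. This gives the form of $f(X^\circ)$ and shows that $0\notin H(u)$. Write $H(u)=\{w:\xi\cdot w=1\}$.

If $w$ is generic and $\xi\cdot w>0$, comparison with $w/(\xi\cdot w)$ shows that $f(w)-f(u)$ has the sign of $\xi\cdot w-1$. Suppose that $\xi\cdot w\le0$ and $f(w)\ge f(u)$. On $[u,w]$ the function $f$ drops below $f(u)$ near $u$, so it has its minimum at an inner point $p$. By the sign rule for $H(p)$, the segment cannot cross $H(p)$ at $p$. So it lies in $H(p)$ and $f$ is constant on it, a contradiction. This proves \eqref{eq:flat} for generic $w$. Continuity gives \eqref{eq:weak}, and $u\sleq u+e_1$ gives $\xi_1\ge0$.
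\end{proof}

We also note that
\begin{equation}\label{eq:wall}
\text{every point of a wall is a zero of some feature.}
\end{equation}
Otherwise it would lie above all generic points near $0$, contrary to degeneracy.

\begin{proof}[Proof of Theorem~\ref{thm:X}(b)]
\emph{The level sets are hyperplanes.} Fix a generic $u$. The cone $C(u)$ contains no line, so it has at least $m$ facets. By the proof of (a), every point in the relative interior of a facet lies in some $K_j$, and that $K_j$ is then contained in the facet. As there are only $m$ indices, they correspond bijectively to the facets, and $K_j$ contains the relative interior of its facet.

Fix $j$, take $v$ in this relative interior, and put $H=u+\operatorname{span}K_j$. Since $v\notin K_l$ for $l\ne j$, there are generic points $a=u-\lambda v$ and $b=u+\lambda'v$, with $\lambda,\lambda'>0$, such that $F_l(a)<F_l(b)$ for all $l\ne j$. For small $h\in\operatorname{span}K_j$ we have $a+h\in u-K_j$ and $b+h\in u+K_j$. So $F_j$ equals $F_j(u)$ at both points, and $a+h\sleq b+h$. Mixing gives $F_j(u+h)=F_j(u)$.

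Thus the level set $\Sigma$ of $F_j$ in $X^\circ$ through $u$ contains a neighbourhood of $u$ in $H$. Rays from $0$ meet $\Sigma$ at most once, so $\Sigma$ coincides with $H$ near $u$. Likewise $\Sigma$ is a hyperplane near each of its points. Hence the interior of $\Sigma\cap H$ in $H$ is also closed in the convex set $H\cap X^\circ$, and is all of it. So Lemma~\ref{lem:flat} applies to every feature.

\emph{Each feature vanishes on one wall.} By \eqref{eq:weak}, the zero set of a feature is $\{w\in X:\xi(t)\cdot w<1\text{ for all }t\}$. It is convex and misses $X^\circ$, so it lies in one wall. By \eqref{eq:wall}, the $m$ closed zero sets cover the $m$ walls. After relabelling, the zero set of $F_i$ is therefore $W_i$. Its vectors $\xi(t)$ then have $\xi_l(t)\le0$ for $l\ne i$, and $\xi_i(t)>0$.

\emph{Normal form.} On the $i$th axis all other features vanish, so $\theta(\tau)=F_i(\tau e_i)$ is strictly increasing by antisymmetry. Each hyperplane $\xi(t)\cdot w=1$ meets this axis, so $\theta$ is a homeomorphism of $[0,\infty)$ onto $[0,T)$. By \eqref{eq:weak}, $F_i(w)\le\theta(\tau)<T$ whenever $\tau>w_i$. We may thus replace $F_i$ by $\theta^{-1}\circ F_i$. The hyperplane of level $t>0$ now has the equation in \eqref{eq:c}, for certain numbers $c_{il}(t)\ge0$. Also $c_{i1}=0$, because $\xi_1\ge0$.

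For fixed positive $(u_l)_{l\ne i}$, the sign rule shows that $t\mapsto t+\sum_l c_{il}(t)u_l$ is an increasing bijection of $(0,\infty)$. Letting one $u_l$ tend to infinity shows that $c_{il}$ is nondecreasing. Surjectivity then shows that $c_{il}$ has no jumps and tends to $0$ at $0$. Put $c_{il}(0)=0$. Now \eqref{eq:c} defines a continuous function on $X$, which agrees with $F_i$ on $X^\circ$ and hence everywhere.

\emph{Uniqueness.} For any array $c$ as in (b), define the matrix $M(u)$ by
\[
(M(u)v)_i=v_i-\sum_{l\ne i}c_{il}\big(F^c_i(u)\big)\,v_l .
\]
For $u,u+v\in X$, equation \eqref{eq:c} gives
\begin{equation}\label{eq:M}
M(u)u=F^c(u),\qquad F^c(u)\le F^c(u+v)\iff M(u)v\ge0.
\end{equation}
So for generic $u$ the $m$ level hyperplanes through $u$ are those of the facets of $u+C(u)$. The $i$th is the one whose inward normal has its only positive entry in position $i$, and its level is its intercept on the $i$th axis. Hence the order determines $c$.
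\end{proof}

\subsection{Analytic and rational features}\label{sec:analytic}
\begin{proof}[Proof of Theorem~\ref{thm:X}(c)]
Each function $DF_j(u)u$ is analytic, nonnegative and not identically zero. So all of them are positive on a dense open set $U\subseteq X^\circ$. For $u\in U$,
\[
C(u)=\{v:DF_j(u)v\ge0\text{ for all }j\}.
\]
Indeed, the inequalities are necessary, their strict versions are sufficient, and adding $\epsilon u$ to $v$ makes them strict.

Let $Q_j(u)$ be the quadratic form $v\mapsto D^2F_j(u)(\pi v,\pi v)$, where $\pi v=(DF_j(u)u)v-(DF_j(u)v)u$. Its coefficients are analytic in $u$. For $u\in U$ it vanishes exactly when $D^2F_j(u)$ vanishes on $\ker DF_j(u)$. Let $J$ be the set of $j$ with $Q_j\equiv0$. Let $U'\subseteq U$ be the dense open set where $Q_j(u)\ne0$ for all $j\notin J$.

Suppose that $u\in U'$ and that $\ker DF_j(u)$ contains a facet of $C(u)$. For $v$ in this facet, $s\mapsto F_j(u+sv)$ is nondecreasing on both sides of $0$ by Lemma~\ref{lem:line}, and has derivative zero at $0$. So its second derivative vanishes at $0$. Hence $Q_j(u)=0$ and $j\in J$. Thus for $u\in U'$ the inequalities with $j\in J$ already define $C(u)$.

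Let $j\in J$. The level sets of $F_j$ in $U$ have zero second fundamental form, so they are locally hyperplanes. By analytic continuation Lemma~\ref{lem:flat} applies. If $w\in X$ and $F_j(w)>0$, the function $s\mapsto F_j(sw)$ is analytic, nondecreasing and nonconstant, hence strictly increasing. So $F_j<T$ on $X$. Rescaling $w$ slightly also shows that a strict hypothesis in \eqref{eq:weak} has a strict conclusion. Thus $F_j$ is flat. For $u\in U$, the differential $DF_j(u)$ is a positive multiple of $\xi(F_j(u))$.

Suppose now that $F_j(u)\le F_j(w)$ for all $j\in J$. If $u\in U'$, the last two paragraphs give $w-u\in C(u)$, so $u\sleq w$. For general $u,w\in X$, put $w'=(1+\epsilon)w+\delta(1,\dots,1)$. If $\delta>0$ is small enough in terms of $\epsilon>0$, then $F_j(w')>F_j(w)$ for all $j\in J$. So $u'\sleq w'$ for all $u'\in U'$ near $u$, and in the limit $u\sleq w$. Hence $(F_j)_{j\in J}$ is a feature map.

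Applying \eqref{eq:wall} to it, each wall is covered by finitely many closed zero sets. One of them has interior in the wall, and by analyticity that feature vanishes on the whole wall.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:X}(d)]
Let $f$ be a rational flat feature. Write $f=P/Q$ with coprime forms $P,Q$ of equal degree in $d_1,\dots,d_n$. Let $H_t\subseteq\R^n$ be the hyperplane $\xi(t)\cdot(d_1,\dots,d_m)=d_n$. Then $P-tQ$ vanishes on $H_t$, so $P=Q=0$ on $H_s\cap H_t$ for $s\ne t$. The common complex zero set of coprime forms has codimension two, so it contains only finitely many linear subspaces of that codimension. Hence infinitely many $H_t$ contain one such subspace $L$. An $H_s$ not containing $L$ would meet them in infinitely many different subspaces. So every $H_t$ contains $L$, and the vectors $\xi(t)$ lie on a line $\xi^0+\R\alpha$.

Different level hyperplanes do not meet in $X$, so no $w\in X$ has $\alpha\cdot w=0$ and $\xi^0\cdot w=1$. Every generic point lies on a level hyperplane, so $\alpha\cdot w\ne0$ on $X^\circ$, and we may take $\alpha\ge0$. It also follows that $\xi^0_l\le0$ whenever $\alpha_l=0$. The line therefore has a last point $-\beta$ with no positive entry, and $\beta_l=0<\alpha_l$ for some $l$.

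Now $\xi(t)=\sigma(t)\alpha-\beta$ with $\sigma(t)>0$. Put $g(w)=\alpha\cdot w/(1+\beta\cdot w)$. Then $f(w)-t$ has the sign of $g(w)-1/\sigma(t)$. Since $g(X^\circ)=(0,\infty)$, the function $\sigma$ takes every positive value. Hence $f$ and $g$ rank the points of $X$ in the same way, and $\xi_1\ge0$ forces $\beta_1=0$.
\end{proof}

\subsection{From flat features to orders}
The function $F_i^c$ is flat with $\xi(t)=(e_i-\sum_l c_{il}(t)e_l)/t$, and it vanishes on $W_i$. The functions in (d) are flat with $\xi(t)=\alpha/t-\beta$. The following lemma therefore completes the proof of Theorem~\ref{thm:X}. Its first step is the usual comparison argument for M-matrices.

\begin{lemma}\label{lem:converse}
The relation defined on $X$ by a finite family of flat features that covers the walls is contained in $\le$, and it extends to a restricted information order.
\end{lemma}
\begin{proof}
Let $u\ne0$ be below $w$ in this relation. Let $\lambda=w_i/u_i$ be the least of the ratios $w_l/u_l$ with $u_l>0$, so that $w-\lambda u\in W_i$. Take a feature $f$ that vanishes on $W_i$. Its zero set is convex and misses $X^\circ$, so it equals $W_i$, and $t=f(u)>0$. The entries $\xi_l(t)$ with $l\ne i$ are nonpositive, so
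\[
1\le\xi(t)\cdot w=\lambda+\xi(t)\cdot(w-\lambda u)\le\lambda.
\]
Hence $u\le w$.

Consider all linear forms $\ell=\xi(t)\cdot(d_1,\dots,d_m)-d_n$ that come from the features. Put $x\sleq y$ if $x\sleq_{\max}y$ and, for each such form, $\ell(x)\ge0$ implies $\ell(y)\ge0$. This is a partial order. It inherits degeneracy from $\sleq_{\max}$, and it satisfies mixing because the forms are linear. It has the bounds $\bot$ and $\top$ because $\ell(\bot)<0\le\ell(\top)$. By the first paragraph it restricts to the given relation.
\end{proof}

\subsection{The whole sector}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $n=2$ mixing leaves only one order, and the theorem is immediate. Let $n\ge3$.

\emph{Step 1: $\sleq_\phi$ belongs to the class.} Put $\ell_{i,t}=d_i-\sum_{j>i}c_{ij}(t)d_j$. Then $G_i(x)\ge t$ exactly when $\ell_{i,t}(x)\ge0$, which gives mixing. Let $r=r(x)$. For $i\ge r$ we have $G_i(x)=\infty$. For $i<r$ and any $y$ with $r(y)\le r$, the number $\ell_{i,t}(y)$ is a continuous function of $\tau=c_{ir}(t)$. For $y=x$ this function decreases strictly from $d_i(x)$ to $-\infty$. If $\tau_i(x)$ is its zero, then $G_i(x)$ is the largest $t$ with $c_{ir}(t)=\tau_i(x)$.

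So $G(x)$ determines $r(x)$, and on $S_r$ the relation has the features $\tau_1,\dots,\tau_{r-1}$. These have the form \eqref{eq:c} in the chart of $S_r$. They are therefore continuous, and the relation is antisymmetric by Lemma~\ref{lem:converse} and extrapolates by \eqref{eq:M}. We have $G_i(x)=0$ exactly when $x_i=x_{i+1}\ne0$, which gives degeneracy. All $G_i$ vanish at $\bot$ and are infinite at $\top$.

Let $(x,y)$ be a limit of pairs in the order, and let $r=r(x)$. Then $\ell_{i,t}(x)>0$ implies $\ell_{i,t}(y)\ge0$. If $r<n$, the case $i=r$ gives $G_r(y)=\infty$. So $r(y)\le r$, and $G_i(y)=\infty$ for $i\ge r$. For $i<r$ we get $\ell_{i,t}(y)\ge0$ when $\tau<\tau_i(x)$ or $\tau=0$, and hence also when $\tau=\tau_i(x)$. So $G(x)\le G(y)$, and the order is closed. It is thus directed complete, and Theorem~\ref{thm:lattice} gives the claim about $\mu_-$.

By Theorem~\ref{thm:X}(b) the order determines the $c_{ij}$. Since these are surjective, it determines $\phi$.

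\emph{Step 2: comparisons on the face $\Lambda^m$.} Conversely, let $\sleq$ be in the class, and let $c$ be its array from Theorem~\ref{thm:X}(b). Write $c_i(t)$ for the vector $(c_{il}(t))_{l\ne i}$, and $c_i(\infty)$ for its limit, whose entries may be infinite. For $u\in X$ and nonzero $p,v\in X$, mixing, closedness and \eqref{eq:M} give
\begin{equation}\label{eq:face}
u\sleq[v]\iff M(u)v\ge0,\qquad [p]\sleq[v]\iff Rp\sleq[v]\ \text{ for all }R>0.
\end{equation}

We claim that
\begin{equation}\label{eq:nonzero}
c_i(t)\ne0\qquad(i<m,\ t>0).
\end{equation}
Otherwise take a generic $u$ with $u_i=t$, so that $(M(u)v)_i=v_i$ for all $v$. The cone $\{v:M(u)v\ge0\}$ lies in $X$, so $M(u)$ is invertible and $v=M(u)^{-1}e_m\ge0$. Now $u\sleq[v]$ with $v_i=0$ and $v_m\ge1$, which violates degeneracy.

Let $p$ be generic. As $R\to\infty$, $F^c_i(Rp)$ increases to some $t_i\in(0,\infty]$. The entries of $M(Rp)$ are nonincreasing in $R$, and they are bounded because $M(Rp)p=F^c(Rp)/R\ge0$. So they converge to a matrix $M_p$, whose $i$th row is built from $c_i(t_i)$. By \eqref{eq:face},
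\[
[p]\sleq[v]\iff M_pv\ge0.
\]
Define the open sets
\[
V_i=\Big\{p\in X^\circ:\ p_i>\sum_{l\ne i}c_{il}(\infty)p_l\Big\}.
\]
If $t_i<\infty$, then $(M_pp)_i=0$. It follows that $(M_pp)_i>0$ exactly when $p\in V_i$, and that $t_i=\infty$ in that case. We also have, for $t\in(0,\infty]$,
\begin{equation}\label{eq:row}
p_i=\sum_{l\ne i}c_{il}(t)p_l\implies c_i(t_i)=c_i(t).
\end{equation}
Indeed, such a $p$ is not in $V_i$. So $c_i(t_i)$ and $c_i(t)$ are comparable vectors that have the same inner product with a strictly positive vector.

\emph{Step 3: the face carries a restricted information order.} We show that the $V_i$ partition $X^\circ$.

Suppose that a generic $p$ lies in none of them, so that $M_pp=0$. The feature map of $S_m$ has $m-1$ components, so it is open near $[p]$ by invariance of domain. Hence the upper set of $[p]$ has interior in $S_m$, and there is a $v$ for which all entries of $M_pv$ are positive. Choose $i$ to minimise $\lambda=v_i/p_i$. Then $(M_pv)_i=(M_p(v-\lambda p))_i\le0$, a contradiction.

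Suppose next that $I=\{i:p\in V_i\}$ has at least two elements. The equations $(M_pq)_l=0$ for $l\notin I$ have a solution $q$ that is close to $p$ and not proportional to it. The matrices $M_q$ and $M_p$ have the same rows in $I$ because the $V_i$ are open, and the same rows outside $I$ by \eqref{eq:row}. So $[p]\sleq[q]\sleq[p]$, contrary to antisymmetry.

As $X^\circ$ is connected, it equals one $V_i$, and then $c_i\equiv0$. By \eqref{eq:nonzero}, $i=m$. Thus $M(Re_m)$ is the identity for all $R$. By \eqref{eq:face}, the uniform distribution $[e_m]$ on $m$ outcomes is the least element of $\Lambda^m$. The other axioms and hypotheses pass to this face. By induction the order on it is $\sleq_{\tilde\phi}$ for some array $\tilde\phi$, with functions $\tilde c_{ij}$ and features $\tilde G_i$.

\emph{Step 4: the array.} Let $p$ be generic and $\tau_i=\tilde G_i([p])$. Near $v=p$ the relation $[p]\sleq[v]$ is described by the first $m-1$ rows of $M_p$. It is also described by the linearly independent inequalities
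\[
v_i\ge\sum_{j=i+1}^m\tilde c_{ij}(\tau_i)v_j\qquad(i<m).
\]
Both systems hold with equality at $p$, so they define the same cone. Comparing facets, and using that each normal has exactly one positive entry, we see that they agree row by row.

Fix $i<m$ and $t>0$. By \eqref{eq:nonzero} some generic $p$ satisfies the hypothesis of \eqref{eq:row}. Since $\tilde c_{im}$ is the identity, we obtain
\[
c_{il}(t)=0\quad(l<i),\qquad c_{ij}(t)=\tilde c_{ij}\big(c_{im}(t)\big)\quad(i<j\le m).
\]
By \eqref{eq:nonzero} again, $c_{im}(t)>0$. As $p$ varies, $\tau_i=c_{im}(t_i)$ takes all positive values, so $c_{im}$ is unbounded. Hence $c_{im}\in\Phi$. Extend $\tilde\phi$ to $\phi$ by putting $\phi_{im}=c_{im}$. Then $\sleq$ and $\sleq_\phi$ agree on $X$.

A closed restricted order is the closure of its restriction to $X$. Indeed, if $x\sleq y$, then $x'=(1-\epsilon)x+\epsilon\bot$ is below $(1-\epsilon)y+\epsilon x'$, and both points lie in $X$. Therefore ${\sleq}={\sleq_\phi}$.

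\emph{Step 5: the linear case.} The $\phi_{ij}$ are all linear exactly when the $c_{ij}$ are, and then \eqref{eq:G} is \eqref{eq:A} normalised by $b_{in}=1$. These features are rational without poles on $X$. Conversely, suppose that $\sleq_\phi$ has $m$ such features. By Theorem~\ref{thm:X}(c) and the proof of (d), they can be replaced by functions $u_i/(1+\sum_{l\ne i}\beta_{il}u_l)$, one for each wall. Uniqueness in (b) gives $c_{il}(t)=\beta_{il}t$.
\end{proof}

\section{Conclusion and Further Research}
We have classified the closed restricted information orders with the least number of continuous features on every stratum. They depend on $\binom{n-1}{2}$ free monotone functions, they do not contradict each other, and the orders $\sleq_A$ of \cite{vdW} are the rational ones among them. One additional feature is enough to reverse a Bayesian comparison.

Two questions remain open. For $n$ or more features that are merely continuous and have no plateaus, Theorem~\ref{thm:X}(a) describes the upper sets of generic points but does not parametrise the orders. For analytic features our classification concerns the distributions of full support. A closed order is determined by its restriction to these, but we have not determined which families of flat features admit a closed extension.

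\begin{thebibliography}{10}
\bibitem{balkir} E. Balkir, M. Sadrzadeh and B. Coecke (2016): \emph{Distributional sentence entailment using density matrices}. In: Topics in Theoretical Computer Science, Springer, pp. 1--22.
\bibitem{bankova} D. Bankova, B. Coecke, M. Lewis and D. Marsden (2016): \emph{Graded entailment for compositional distributional semantics}. arXiv:1601.04908.
\bibitem{chew83} S. H. Chew (1983): \emph{A generalization of the quasilinear mean with applications to the measurement of income inequality and decision theory resolving the Allais paradox}. Econometrica 51, pp. 1065--1092.
\bibitem{chew89} S. H. Chew (1989): \emph{Axiomatic utility theories with the betweenness property}. Annals of Operations Research 19, pp. 273--298.
\bibitem{CM} B. Coecke and K. Martin (2011): \emph{A partial order on classical and quantum states}. In: New Structures for Physics, Springer, pp. 593--683.
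\bibitem{dekel} E. Dekel (1986): \emph{An axiomatic characterization of preferences under uncertainty: weakening the independence axiom}. Journal of Economic Theory 40, pp. 304--318.
\bibitem{rock} R. T. Rockafellar (1970): \emph{Convex Analysis}. Princeton University Press.
\bibitem{vdW} J. van de Wetering (2016): \emph{Entailment relations on distributions}. Proceedings of SLPCS 2016. arXiv:1608.01405.
\bibitem{thesis} J. van de Wetering (2016): \emph{Ordering information on distributions}. Master's thesis. arXiv:1701.06924.
\bibitem{evidence} J. van de Wetering (2017): \emph{Ordering states and channels based on positive Bayesian evidence}. arXiv:1702.01634.
\end{thebibliography}

\end{document}
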